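# Bounds on the Leading Constant of Bayesian Learning Curves Using Information Theory and Tree Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a target concept is drawn from a prior on a class of VC dimension $d$, and that instances are drawn independently from a fixed distribution. Haussler, Kearns and Schapire showed that the Bayes and Gibbs algorithms make at most $(\frac12+o(1))\,d\log_2(m/d)$ expected mistakes in $m$ trials. They conjectured a bound on the Bayes learning curve that would replace $\log_2$ by $\ln$. We show that neither constant is the correct one. First, we strictly lower the leading constant of their upper bound for every $d$, by an amount that is exponentially small in $d$. Second, for every large $d$ we construct a single class, prior and instance distribution whose Bayes learning curve exceeds $0.5079\,d/m$ at every sufficiently large $m$. The conjecture therefore fails even in its cumulative form.

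## 1 Introduction

A learner observes instances $x_1,x_2,\ldots$, drawn independently from a distribution $\mathcal D$. It must guess each label $f(x_i)$ before that label is revealed. The target $f$ is drawn once, independently of the instances, from a known prior $\mathcal P$ on a class $\mathcal F$ of $\{0,1\}$-valued functions. The *Bayes algorithm* guesses the label of larger posterior probability, and the *Gibbs algorithm* uses a concept drawn from the posterior. Write $B_m$ and $G_m$ for their mistake probabilities on trial $m$. We may measure performance by these *learning curves* or by their partial sums, the *cumulative mistakes*.

Haussler, Kearns and Schapire [3] bounded both measures by the VC dimension $d$ of $\mathcal F$. Using the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [4], they obtained

$$B_m\le d/m,\qquad G_m\le 2d/m. \tag{1}$$

Comparing mistakes with information gain gave them a better cumulative bound than the sum of (1). For $m\ge d$, with $\log$ to the base 2,

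$$\sum_{i=1}^m B_i\le\sum_{i=1}^m G_i\le \frac d2\log\frac{em}{d}. \tag{2}$$

In the other direction, there are examples [4] with

$$\sum_{i=1}^m B_i\ge(1-o(1))\,\frac d2\ln\frac md. \tag{3}$$

So the best coefficient of $d\ln m$ lies between $1/2$ and $1/(2\ln2)\approx0.7213$. Section 9 of [3] conjectures that the bounds (1) can be halved, and notes that (3) would then be optimal.

Li, Long and Srinivasan [5] later showed that the one-inclusion bound $d/m$ is asymptotically optimal when the hard problem may be chosen for each $m$. This leaves the cumulative question open, since by (2) no single problem has $B_m\approx d/m$ for all $m$. Lower bounds for a fixed problem were studied by Antos and Lugosi [1]. Recently Wu and Szpankowski [9] obtained the order $d\log m$ for logarithmic loss with an unknown instance distribution. To our knowledge, neither of the constants in (2) and (3) has been improved.

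In this paper we improve both. The comparison behind (2) is exact only when the posterior probability of a label is $0$, $1/2$ or $1$. For the upper bound, we show that random instances cannot keep these probabilities at the three special values while information continues to accumulate. For the lower bound, we build a class in which about half of the mistakes occur at probability close to $1/2$, and in which information accumulates at nearly the largest rate the VC dimension permits.

## 2 Summary of results

Section 3 fixes notation. Sections 4 and 5 prove the following strengthening of (2).

**Theorem 1** *There is an absolute constant $C$ such that for every class of VC dimension $d\ge1$, all $\mathcal P$ and $\mathcal D$, and all $m\ge d$,*

$$\sum_{i=1}^m B_i\le\sum_{i=1}^m G_i\le\Big(\frac12-2^{-Cd}\Big)\,d\log\frac{em}{d}+1.$$

The randomness of the instances is essential here. For a fixed sequence the coefficient $1/2$ is attained by $d$ independent uniform thresholds, with the dyadic points presented level by level.

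Section 6 constructs a concept class from a random tree code, Section 7 bounds its VC dimension, and Section 8 bounds its learning curve. Two probabilistic lemmas are deferred to the appendix. The outcome is our main result. Put

$$c^*=\Big(2\ln2+\frac{\pi^2}{12}-\frac{(\ln2)^2}{2}\Big)^{-1}=0.50799\ldots$$

**Theorem 2** *For every $\epsilon>0$ and every sufficiently large $d$, there are a class $\mathcal F$ of VC dimension $d$ on a countable instance space, a prior $\mathcal P$, a distribution $\mathcal D$ and an integer $m_0$ such that*

$$B_m\ge(c^*-\epsilon)\,\frac dm\qquad\text{for all } m\ge m_0.$$

Let $c_d$ be the supremum of $\limsup_m\sum_{i\le m}B_i/(d\ln m)$ over all problems of VC dimension $d$. For all large $d$, the two theorems give

$$\frac12<0.5079\le c_d<\frac1{2\ln2}.$$

The last inequality holds for every $d\ge1$. We do not determine $c_d$, and the gain in Theorem 1 is numerically very small. Section 9 lists what remains open.

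## 3 Notational conventions

The binary entropy function is written $\mathcal H(p)$ in bits and $h(p)$ in nats. The entropy $H(Y)$ of a random vector is in bits. As in [3], we assume measurability where it is needed.

Let $p_m$ be the posterior probability that $f(x_m)=1$, given the instances and the first $m-1$ labels. The mistake probabilities and the expected information gain are

$$B_m=\mathbf E[\min(p_m,1-p_m)],\qquad G_m=\mathbf E[2p_m(1-p_m)],\qquad I_m=\mathbf E[\mathcal H(p_m)].$$

Besides (1), we use Sauer's lemma: a class of VC dimension $d$ has at most $(en/d)^d$ labelings of any $n\ge d$ instances. By the chain rule it gives

$$\sum_{i=1}^m I_i\le d\log(em/d)\qquad(m\ge d). \tag{4}$$

## 4 The gap between information gain and mistake probability

Define

$$\lambda(p)=\tfrac12\mathcal H(p)-2p(1-p),\qquad \Lambda_m=\mathbf E[\lambda(p_m)]=\tfrac12I_m-G_m.$$

With $u=1-2p$ we have $\mathcal H(p)=1-\sum_{k\ge1}a_ku^{2k}$. The coefficients $a_k=1/(2k(2k-1)\ln2)$ sum to 1, and $a_1<3/4$. Hence $2\lambda(p)=\sum_ka_k(u^2-u^{2k})\ge u^2(1-u^2)/4$, that is,

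$$\lambda(p)\ge\tfrac12\,p(1-p)(1-2p)^2. \tag{5}$$

For a random vector $Y\in\{0,1\}^n$, reveal the coordinates in uniformly random order. Let $\Lambda(Y)$ be the expected sum of $\lambda$ over the $n$ successive conditional probabilities. The next lemma is an approximate relative of the fact that binary almost affine codes are affine (see [8]).

**Lemma 3** *Suppose the support of $Y\in\{0,1\}^n$ has VC dimension at most $d$. If $\Lambda(Y)\le2^{-43n}$, then $H(Y)\le d+0.1$.*

**Proof:** We may assume $n\ge1$. For a pattern $\sigma$ on a set $S$ of coordinates, let $P(\sigma)$ be its probability. Let $a$ and $b$ be the probabilities of its two extensions to a coordinate $i\notin S$. The predecessors of $i$ in the random order are exactly $S$ with probability at least $4^{-n}$. So (5) gives

$$\tfrac12ab(a-b)^2\le4^n\Lambda(Y).$$

Thus $\min(a,b,|a-b|)\le\xi=2^{-10n}$. Each of $a,b$ is therefore within $\xi$ of $0$, $P(\sigma)/2$ or $P(\sigma)$.

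By induction, $P(\sigma)$ is within $|S|\xi$ of a number $P^*(\sigma)\in\{0,1,\frac12,\ldots,2^{-|S|}\}$. These numbers are multiples of $2^{-n}$, and $3n\xi<2^{-n}$. Hence $P^*(\sigma)$ is unique and is additive over the two extensions of $\sigma$. So $P^*$ is a probability distribution. Its support lies in that of $Y$, and all its one-coordinate conditional probabilities belong to $\{0,\frac12,1\}$.

Take $y\in\{0,1\}^n$ with $P^*(y)=2^{-r}$. Reveal it in the natural order, and let $S$ consist of the $r$ coordinates with conditional probability $1/2$. No other vector in the support of $P^*$ agrees with $y$ on $S$, so $P^*(y|_S)=2^{-r}$.

If any pattern on $S$ has probability $2^{-r}$, then its $r$ conditional probabilities equal $1/2$ in every ordering of $S$. Placing a given coordinate last shows that flipping it yields another pattern of probability $2^{-r}$. Thus $S$ is shattered and $r\le d$.

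The support of $P^*$ therefore has at most $2^d$ elements. The vector $Y$ falls outside it with probability at most $2^nn\xi\le2^{-8n}$. Hence $H(Y)\le d+\mathcal H(2^{-8n})+n2^{-8n}\le d+0.1$. □

## 5 Bounding the cumulative mistakes from above

We apply Lemma 3 to the window of trials $t,\ldots,8t-1$. Let $W_t$ and $V_t$ be the sums of $G_i$ and of $\Lambda_i$ over this window.

Let $p(x)$ be the posterior probability that $f(x)=1$ after $t-1$ examples. Call $x$ *balanced* if $p(x)\in[\frac14,\frac34]$. Let $n$ be the number of balanced instances in the window and $Y$ the vector of their labels. We compute $H(Y)$ and $\Lambda(Y)$ conditionally on all instances and on the first $t-1$ labels.

Since $2p(1-p)$ is concave, ignoring labels cannot decrease the expected Gibbs error. On an unbalanced instance, ignore all labels in the window. By (5) the error is then at most $16\lambda(p(x))$, so these trials contribute at most $112t\Lambda_t$ in total. On a balanced instance, ignore the unbalanced labels in the window. The balanced instances arrive in exchangeable order, so

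$$W_t\le\mathbf E\big[\tfrac12H(Y)-\Lambda(Y)\big]+112t\Lambda_t. \tag{6}$$

Also $\mathbf E[H(Y)]$ is at most the information gained in the whole window, which is $2W_t+2V_t$. Substituting this in (6) gives

$$\mathbf E[\Lambda(Y)]\le V_t+112t\Lambda_t. \tag{7}$$

Put $b=2^{13}$. For $n\le bd$ use Lemma 3 and $H(Y)\le n$. For $n>bd$ use Sauer's lemma. In either case,

$$H(Y)\le1.1d+bd\,2^{43bd}\Lambda(Y)+\frac{\log(eb)}b\,n.$$

A balanced instance has $2p(x)(1-p(x))\ge3/8$. By (1), $\mathbf E[n]\le7t\cdot\frac83G_t\le38d$, so the last term above has mean at most $0.1d$. With $M=112(bd\,2^{43bd}+1)$, Equations (6) and (7) now give

$$W_t\le0.6d+M(V_t+t\Lambda_t). \tag{8}$$

Divide (8) by $t$ and sum over $d\le t\le m/8$. Trial $i$ belongs to the windows with $i/8<t\le i$, so its total weight is at most 8. If $100d\le i\le m/8$, its weight is at least $\ln\frac{i+1}{i/8+1}\ge2$. By (1), the trials $i\le m$ outside this range contribute at most $116d$ expected mistakes.

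Write $G=\sum_{i\le m}G_i$ and $E=d\log(em/d)$. Using (4), we obtain

$$G\le0.3\,d\ln\frac{em}d+116d+5M\sum_{i=1}^m\Lambda_i\le\frac E4+116d+5M\Big(\frac E2-G\Big).$$

Solving for $G$ gives

$$G\le\Big(\frac12-\frac1{4(1+5M)}\Big)E+1.$$

Since $M=2^{O(d)}$, this proves Theorem 1.

## 6 A concept class built from a random tree code

We turn to Theorem 2. Informally, a concept is a path in a tree, and an instance is tested on each edge of the path. For a prescribed number of steps the test can only reject the instance. After that it accepts and rejects at equal rates, so the label stays a fair coin for a random length of time. The steady rejection rate bounds the VC dimension, and the fair coins force mistakes. To obtain one class that is hard for all large $m$, we chain infinitely many such trees.

Fix $\eta\in(0,1/4)$, and put $\rho=1-\eta$ and $\theta=-\ln\rho$. Let $s$ be a large integer. In Sections 6 to 8 and the appendix, asymptotic notation refers to $s\to\infty$, with constants depending only on $\eta$. Set

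$$K=\lceil\rho^{-s}\rceil,\quad L=\lceil s^{1/4}\rceil,\quad R=\lceil s^{1/2}\rceil,\quad D=s+\lceil s^{9/10}\rceil,\quad n=Ls^7.$$

**The code.** Take the complete $K$-ary tree of depth $L$, with edges at levels $1,\ldots,L$. There are $n$ *threads*. Thread $i$ has a *delay* $\ell_i\in\{0,\ldots,L-1\}$, and each delay is used by $s^7$ threads. Each thread has the following random markings.

- It has $Z=\lceil s^2\rho^{-L}\rceil$ *gates*, numbered from 1. A gate marks each edge $0$ with probability $\eta$, and $*$ otherwise.
- It has one *race*, which marks the edges at levels greater than $\ell_i$. At levels less than $L$, the marks $0,1,*$ have probabilities $\eta,\eta,1-2\eta$. At level $L$ the mark is a fair bit.

All marks are independent. Together they form the *code* $\Gamma$.

For a leaf $g$, let $z_i(g)$ be the least gate of thread $i$ with no $0$ on the first $\ell_i$ edges of the path to $g$. Let $a_i(g)$ be the least gate with no $0$ on the remaining edges. Let $y_i(g)$ be the first race mark on that path other than $*$.

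A *probe* is a marking of the whole tree, of one of two kinds. The *point probe* $(i,z)$ uses gate $z$ of thread $i$ through level $\ell_i$, and the race afterwards. The *key probe* $(i,z,a)$ uses gate $z$ through level $\ell_i$, and gate $a$ afterwards. A probe is *alive* at a node if all its marks on the path to that node are $*$.

Given a set $T$ of probes, an edge from $v$ to a child is *heavy* if at least $D$ probes of $T$ are alive at $v$ and at most $R$ of those mark the edge $0$. We call $\Gamma$ *good* if it has two properties.

**(G1)** For all $i$ and $g$, the gates $z_i(g)$ and $a_i(g)$ exist, with $z_i(g)\le\lceil s^2\rho^{-\ell_i}\rceil$ and $a_i(g)\le\lceil s^2\rho^{\ell_i-L}\rceil$.

**(G2)** For every set $T$ of at most $D+R$ probes from distinct threads, at most $R$ nodes are reachable from the root along heavy edges.

By Lemma 4 in the appendix, $\Gamma$ is good with probability at least $1-e^{-s}$. Fix a good code.

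**The keys.** Say that two distinct leaves *clash* if their pairs $(z_i,a_i)$ agree in at least $D$ threads. Fix a leaf $g$ and $D$ threads, and consider the corresponding key probes $(i,z_i(g),a_i(g))$. The path to any leaf that agrees with $g$ in these threads is heavy, so by (G2) there are at most $R$ such leaves. Hence $g$ clashes with fewer than $R\binom nD\le n^D$ leaves.

Choose a prime $q\in[n,2n]$. Greedily assign to each leaf $g$ a polynomial $\chi_g$ over $\mathbb F_q$ of degree less than $D$, so that clashing leaves receive different polynomials. As in a Reed–Solomon code, append its values to form the *keys*

$$\kappa_i(g)=\big(z_i(g),a_i(g),y_i(g),\chi_g(i)\big).$$

Two distinct leaves with equal keys in $D$ threads would clash and would have the same polynomial. Therefore

$$\text{the keys in any $D$ threads determine the leaf.} \tag{9}$$

By (G1), each thread has at most $Q=\lceil16ns^4\rho^{-L}\rceil$ possible keys. We identify them with elements of $\mathbb Z_Q$.

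**The class.** A concept of $\mathcal F_\Gamma$ is an infinite sequence $f=(g_0,g_1,\ldots)$ of leaves. An instance is a tuple $x=(k,i,z,u)$, where $k\ge0$ is its *phase*, $i$ is a thread, and

$$1\le z\le N_i=\lceil s^{-3}\rho^{-\ell_i}\rceil,\qquad u=(u_0,\ldots,u_{k-1})\in\mathbb Z_Q^k.$$

The instance is *matched* if $u_j=\kappa_i(g_j)$ for all $j<k$. We set

$$f(x)=1\iff x\text{ is matched, }\ z_i(g_k)=z,\ \text{ and }\ y_i(g_k)=1.$$

We will use the following observation twice.

**(O)** Suppose $x=(k,i,z,u)$ is matched, and its point probe $(i,z)$ is not alive at a node $v$ on the path to $g_k$. Then $f(x)$ is determined by $v$ and $\Gamma$.

Indeed, if the first mark other than $*$ is $0$, then $f(x)=0$. If it is $1$, then $y_i(g_k)=1$, and $v$ has depth greater than $\ell_i$ and so determines $z_i(g_k)$.

## 7 Bounding the VC dimension of the class

Suppose that $\mathcal F_\Gamma$ shatters a set $S$ of $D+R$ instances. We will find a labeling of $S$ that no concept realizes.

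First, the instances of $S$ belong to distinct threads. A concept has at most one positive instance in each thread and phase. Moreover, a positive instance fixes the earlier keys of its thread, and with them the labels of all earlier-phase instances of that thread. So no two instances of one thread are shattered.

Let $f^*=(g_0^*,g_1^*,\ldots)$ be positive on all of $S$. Let $k$ be the largest integer such that at least $D$ instances of $S$ have phase at least $k$. By (9), a concept that is positive on $D$ of these instances has $g_j=g_j^*$ for all $j<k$. This would fix the label of any instance of smaller phase, so $S$ contains none. We conclude that:

- all phases in $S$ are at least $k$, and fewer than $D$ of them exceed $k$;
- every concept with at least $D$ ones on $S$ matches all the phase-$k$ instances of $S$.

Associate a probe with each instance of $S$. An instance of phase $k$ gets its point probe. A later instance in thread $i$ gets the key probe $(i,z_i(g_k^*),a_i(g_k^*))$. If this key probe has a $0$ on the path to $g_k$, then the instance is unmatched and has label $0$.

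Together with (O), this shows the following for concepts with at least $D$ ones on $S$. If the path to $g_k$ passes through $v$, then $v$ determines the label of every instance whose probe is not alive at $v$.

Call a node *terminal* if it is reachable along heavy edges and fewer than $D$ of the probes are alive at it. Every reachable leaf is terminal, because no point probe is alive at a leaf. By (G2) there are at most $R$ terminal nodes. At each of them, more than $R$ probes are not alive.

We can therefore choose distinct instances $x_v$, one for each terminal node $v$, such that the probe of $x_v$ is not alive at $v$. Give $x_v$ the label opposite to the one determined by $v$. Give every other instance the label 1. This labeling has at most $R$ zeros and at least $D$ ones.

Suppose a concept realizes it, and follow the path to its leaf $g_k$. At a reachable node that is not terminal, at least $D$ probes are alive. Those that mark the next edge $0$ belong to instances labeled $0$, so there are at most $R$ of them, and the edge is heavy. The path must thus arrive at a terminal node $v$. But then the concept mislabels $x_v$. This contradiction proves

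$$\dim(\mathcal F_\Gamma)<D+R=(1+o(1))\,s. \tag{10}$$

## 8 Bounding the learning curve from below

Let $J$ be the least integer with $\rho^{-J}\ge2Q$. Then $L\le J\le L+O(\ln s)$.

For each of the finitely many good codes $\Gamma$ and each *shift* $\omega\in\{0,\ldots,J-1\}$, take a separate copy of the instance space and of $\mathcal F_\Gamma$. Extend each concept by zero outside its own copy, and let $\mathcal F$ be the union of these classes. A shattered set can be labeled all ones, so it lies within one copy. Hence (10) also holds for $\mathcal F$.

The prior $\mathcal P$ draws $\Gamma$ conditioned on being good, a uniform shift $\omega$, and uniform leaves $g_0,g_1,\ldots$, all independently.

The distribution $\mathcal D$ gives phase $k$ of copy $(\Gamma,\omega)$ the total mass $\pi_0\rho^{\omega+Jk}Q^k$. These masses are summable because $\rho^JQ\le1/2$, and $\pi_0$ is the normalizing constant. Within a phase, $i$ is uniform, and then $z\le N_i$ and $u$ are uniform and independent. For any target in this copy, the matched instances of phase $k$ have mass $\pi_0\rho^{\omega+Jk}$.

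We next compute the entropy and the error carried by the probes alive at a given node of depth $j<L$, for an unconditioned random code. A point probe of delay $\ell$ is alive there with probability $w_{\ell,j}$. Given that it is alive, its first mark other than $*$ along a fixed continuation of the path equals 1 with probability $p_{\ell,j}$. Here

$$(w_{\ell,j},\,p_{\ell,j})=\begin{cases}\big(\rho^j,\ \tfrac12\rho^{\ell-j}\big)&\text{if }\ell\ge j,\\[2pt] \big(\rho^\ell(1-2\eta)^{j-\ell},\ \tfrac12\big)&\text{if }\ell<j.\end{cases}$$

Define

$$\alpha=\frac{1-2\eta}{\eta}\ln2+\sum_{r\ge0}h(\rho^r/2),\qquad\beta=\frac{1-\eta}{\eta}.$$

Since $\sum_{r\ge1}((1-2\eta)/\rho)^r=(1-2\eta)/\eta$, we have

$$E_j:=\sum_{\ell=0}^{L-1}w_{\ell,j}\,h(p_{\ell,j})=(\alpha-o(1))\rho^j,\qquad\sum_{\ell=0}^{L-1}w_{\ell,j}\,p_{\ell,j}=(\beta-o(1))\rho^j, \tag{11}$$

whenever $j$ and $L-j$ both tend to infinity. The $o(1)$ terms are tails of convergent series of positive terms. In particular $E_j\le\alpha\rho^j$.

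Suppose the sample contains on average $\mu$ matched phase-$k$ instances of each delay. The labels still undecided at depth $j$ then carry about $\mu\alpha\rho^j$ nats. Lemma 5 in the appendix shows that when this is just below $s$, those labels look independent even to a learner who knows the code. Its precise conclusion is as follows. Put $\mu=m\pi_0\rho^{\omega+Jk}/L$, and suppose that

$$\sqrt L\le j\le L-\sqrt L,\qquad\rho^2s<\mu\alpha\rho^j\le\rho s. \tag{12}$$

Then, given the shift $\omega$, every algorithm errs on trial $m$ with probability at least $(\rho^2\beta/\alpha-o(1))s/m$. The $o(1)$ is uniform in $m,\omega,k,j$.

Now let $\tau$ be the least integer with $m\pi_0\alpha\rho^\tau/L\le\rho s$. For all $m$ beyond some $m_0$ we have $\tau\ge J$. For each shift, write $\tau=\omega+Jk+j$ with $k\ge0$ and $0\le j<J$. The second condition in (12) holds by the choice of $\tau$. Since $\omega$ is uniform, so is $j$, and the first condition holds with probability $1-o(1)$. Consequently

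$$B_m\ge\Big(\frac{\rho^2\beta}{\alpha}-o(1)\Big)\frac sm\qquad\text{for all }m\ge m_0. \tag{13}$$

It remains to evaluate the constant. As $\eta\to0$ we have $\rho^2\eta\beta\to1$. The series in $\eta\alpha$ is asymptotically a Riemann sum of a decreasing integrable function, so

$$\eta\alpha\to\ln2+\int_0^\infty h(e^{-t}/2)\,dt=\ln2+\int_0^{1/2}\frac{h(p)}p\,dp=2\ln2+\sum_{r\ge1}\frac1{r^22^r}=\frac1{c^*}.$$

Given $\epsilon$, fix $\eta$ with $\rho^2\beta/\alpha>c^*-\epsilon/2$. Given a large $d$, take the largest $s$ with $D+R\le d$, so that $s=(1-o(1))d$. Equations (10) and (13) give the required problem with VC dimension at most $d$. Adjoining a separate full cube on $d$ points, with probability zero, makes the dimension exactly $d$. This proves Theorem 2.

## 9 Conclusions and future research

For random instances, the leading constant that comes from comparing mistakes with information gain is never attained. In high dimension, however, the constant $1/2$ supplied by the classical examples can be exceeded at every large sample size by one fixed problem. Three questions remain.

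**A gain independent of the dimension.** Theorem 1 leaves open whether $\sup_dc_d<1/(2\ln2)$.

**The exact constant.** We have no proof that $c^*$ is optimal.

**Small dimensions.** Our construction needs $d$ to be large. It does not decide whether $c_1=1/2$.

## Appendix

We prove the two lemmas used in Sections 6 and 8.

**Lemma 4** *For large $s$, the code $\Gamma$ is good with probability at least $1-e^{-s}$.*

**Proof:** A gate has no $0$ on $r$ given edges with probability $\rho^r$. So (G1) fails with probability at most $2nK^Le^{-s^2}=e^{-\Omega(s^2)}$.

For (G2), fix $T$. If more than $R$ nodes are reachable, there is a sequence of $R$ distinct heavy edges, each starting at the root or at the lower end of an earlier one. There are at most $(RK)^R$ candidate sequences.

Fix a candidate and expose the marks edge by edge. The earlier edges determine which probes are alive at the top of the next edge. These probes belong to distinct threads, so they mark that edge $0$ independently, each with probability at least $\eta$. The edge is therefore heavy with conditional probability at most $\binom DR\rho^{D-R}$. Thus $T$ violates (G2) with probability at most

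$$\big(RKD^R\rho^{D-R}\big)^R\le\big(2RD^R\rho^{s^{9/10}-R}\big)^R=e^{-\Omega(s^{7/5})}.$$

The number of sets $T$ is at most $(2nZ^2+1)^{D+R}=e^{O(s^{5/4})}$. A union bound completes the proof. □

The next proof uses the soft covering method of Wyner [10] and of Han and Verdú [2], applied level by level. Related thresholds for inference appear in the work of Merhav, Guo and Shamai [6] on tree-structured codes, and of Niles-Weed and Zadik [7] on noiseless channels.

**Lemma 5** *Suppose $m,\omega,k,j$ satisfy (12). Conditionally on the shift $\omega$, every algorithm errs on trial $m$ with probability at least $(\rho^2\beta/\alpha-o(1))s/m$, uniformly in these parameters.*

**Proof:** We may reveal $\Gamma$ to the algorithm and assume that it is deterministic. We may also merge all instances outside the target's copy into one point with label 0. The distribution of the instances is then the same for every $\Gamma$.

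Let $N$ be the number of $r\le m$ for which the algorithm mispredicts $f(x_r)$ from the other $m-1$ examples. By exchangeability, $m$ times its mistake probability is $\mathbf E[N\mid\Gamma\text{ good}]$. We draw $\Gamma$ without conditioning, define keys and labels arbitrarily for bad codes, and bound the smaller quantity $\mathbf E[N\mathbf 1_{\rm good}]$.

*The undecided instances.* In each sampled instance, subtract $\kappa_i(g_{k'})$ from every coordinate $u_{k'}$ that it has with $k'<k$. Call the resulting sample $\tilde{\mathbf x}$. The coordinates are uniform in $\mathbb Z_Q$, so $\tilde{\mathbf x}$ is independent of $(\Gamma,f)$. It shows which phase-$k$ instances are matched. Together with $\Gamma$ and $g_0,\ldots,g_{k-1}$, it determines the original instances.

Let $v$ be the node of depth $j$ on the path to $g_k$. Let $\mathcal G$ consist of $\tilde{\mathbf x}$, the leaves $g_0,\ldots,g_{k-1}$, the node $v$, and all marks on the path to $v$. Given $\mathcal G$, the remaining marks are fresh, and $g_k$ is an independent uniform leaf below $v$.

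Let $A$ be the set of $r$ such that $x_r$ is a matched phase-$k$ instance whose point probe is alive at $v$. This set is determined by $\mathcal G$. For $r\in A$, let $Y_r$ be the first mark other than $*$ of that probe on the path to $g_k$. Given $\mathcal G$, we have $Y_r=1$ with probability $p^{(r)}=p_{\ell,j}\le1/2$, where $\ell$ is the delay of $x_r$.

Put $\nu=\mu L\rho^j=O(sL)$, so that $\mathbf E|A|\le\nu$. Let $\varphi_i$ be the fraction of the probes $(i,z)$ with $z\le N_i$ that are alive at $v$. Writing $\ell=\ell_i$,

$$\mathbf E[\varphi_i^2]\le\begin{cases}\rho^{2j}+\rho^j/N_i&\text{if }\ell\ge j,\\ (1-2\eta)^{j-\ell}\,(\rho^{2\ell}+\rho^\ell/N_i)&\text{if }\ell<j.\end{cases}$$

Both bounds are at most $2s^3\rho^{2j}$, because $1-2\eta\le\rho^2$. Hence

$$\mathbf E[\text{number of ordered pairs in $A$ sharing a thread}]\le2s^3\nu^2/n=O(L/s^2). \tag{14}$$

Different threads are independent, so also $\mathbf E[|A|^2]=O(s^2L^2)$.

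*Replacing the labels by $Y$.* Let $\Phi$ be the union of the following four events.

1. The code is bad. This has probability at most $e^{-s}$.
2. Two members of $A$ share a thread. The probability is bounded by (14).
3. A sampled instance of phase greater than $k$ is matched. This has probability at most $\mu L\rho^J/(1-\rho^J)\le\mu L\rho^L\le\nu\rho^{\sqrt L}$.
4. For some member of $A$, with probe $(i,z)$, a gate $z'<z$ of thread $i$ has no $0$ on the first $\ell_i$ edges to $g_k$. These gates are independent of the probe, and $(N_i-1)\rho^{\ell_i}\le s^{-3}$. So the probability is at most $\nu s^{-3}$.

Thus $\mathbf{Pr}[\Phi]=O(1/s)$.

Outside $\Phi$ we have $f(x_r)=Y_r$ for all $r\in A$, and the other labels are given by functions of $(\mathcal G,\Gamma)$. The latter is immediate for earlier phases and follows from (O) for phase $k$. For later phases the label is 0.

So there are functions $\psi_r$ of $\mathcal G$, $\Gamma$ and $(Y_{r'})_{r'\ne r}$ that equal the algorithm's predictions outside $\Phi$. Let $N'$ count the $r\in A$ with $\psi_r\ne Y_r$. By the Cauchy–Schwarz inequality,

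$$\mathbf E[N\mathbf 1_{\rm good}]\ge\mathbf E[N']-\mathbf E[|A|\mathbf 1_\Phi]\ge\mathbf E[N']-O(s^{1/2}L). \tag{15}$$

*Comparison with independent labels.* Fix $\mathcal G$ such that the members of $A$ have distinct threads. Then the $Y_r$ are independent. Compare the joint law of $(\Gamma,Y)$ with the product of its two marginals, and let $\Delta$ be their total variation distance. When two members share a thread, set $\Delta=1$.

Under the product law, $\psi_r$ errs with probability at least $p^{(r)}$. Since $0\le N'\le|A|$,

$$\mathbf E[N']\ge\mathbf E\Big[\sum_{r\in A}p^{(r)}\Big]-\mathbf E[|A|\Delta]. \tag{16}$$

For $1\le t\le L-j$ and $r\in A$, define

$$\iota_{r,t}=\ln\frac{\mathbf{Pr}[Y_r\mid\text{the probe's marks on the first $j+t$ edges to }g_k]}{\mathbf{Pr}[Y_r\mid\text{the probe's marks on the first $j$ edges to }g_k]},$$

where both probabilities are evaluated at the realized value of $Y_r$. Set $\iota_{r,t}=0$ for $r\notin A$, and put

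$$\iota_t=\sum_r\iota_{r,t},\qquad\Psi=\sum_{t=1}^{L-j}K^{-t}e^{\iota_t}.$$

The density $U$ of the joint law with respect to the product law is the fraction of leaves below $v$ that produce $Y$, divided by $\mathbf{Pr}[Y\mid\mathcal G]$. Condition further on $g_k$ and all marks along its path. A leaf whose path shares exactly $t$ edges below $v$ with that path produces $Y$ with probability $e^{\iota_t}\mathbf{Pr}[Y\mid\mathcal G]$, where $\iota_0=0$. Such leaves form a fraction at most $K^{-t}$ of those below $v$. So $U$ has conditional mean at most $1+\Psi$.

By Jensen's inequality, the Hellinger affinity of the two laws satisfies

$$\mathbf E[U^{-1/2}\mid\mathcal G]\ge\mathbf E[(1+\Psi)^{-1/2}\mid\mathcal G]\ge1-\mathbf E[\min(1,\Psi)\mid\mathcal G].$$

The squared total variation distance is at most $2(1-\text{affinity})$. Using (14) for the case of a shared thread, we get

$$\mathbf E[\Delta^2]\le2\,\mathbf E[\min(1,\Psi)]+O(L/s^2). \tag{17}$$

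*Bounding $\Psi$.* With $E_L=0$, we have $\mathbf E[\iota_t]=\mu(E_j-E_{j+t})$. By (11) and (12), this is at most $\rho s(\theta t+o(1))$ when $t\le1/\theta$, and at most $\rho s$ for every $t$. So for large $s$ and all $t\ge1$,

$$\mathbf E[\iota_t]\le(1-\eta/2)\,\theta ts.$$

To bound the variance, note that $\iota_{r,t}$ is the difference of two nonnegative terms of the form $-\ln\mathbf{Pr}[Y_r\mid\cdot\,]$. For a bit with bias $p$, such a term has second moment

$$p\ln^2p+(1-p)\ln^2(1-p)=O(\sqrt p).$$

By concavity of the square root, the same bound holds on average after further conditioning. Hence

$$\sum_r\mathbf E[\iota_{r,t}^2]=O\Big(\mu\sum_\ell w_{\ell,j}\sqrt{p_{\ell,j}}\Big)=O(\mu\rho^j)=O(s).$$

For $r\ne r'$, the contribution to $\mathbf E[\iota_{r,t}\iota_{r',t}]$ from distinct threads is at most $\mathbf E[\iota_{r,t}]\,\mathbf E[\iota_{r',t}]$. This is because the threads' marks along the path are independent, and the mean within each thread is nonnegative. We always have $|\iota_{r,t}|=O(L)$, so by (14) equal threads contribute $O(L^3/s^2)$ in total. Therefore $\iota_t$ has variance $O(s)$.

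By Chebyshev's inequality, $\iota_t>(1-\eta/4)\theta ts$ has probability $O(1/(t^2s))$. If this happens for no $t$, then $K\ge e^{\theta s}$ gives $\Psi\le\sum_te^{-\eta\theta ts/4}=O(1/s)$. Equation (17) now yields $\mathbf E[\Delta^2]=O(1/s)$, and so $\mathbf E[|A|\Delta]=O(s^{1/2}L)=o(s)$.

Finally, (11) and (12) give

$$\mathbf E\Big[\sum_{r\in A}p^{(r)}\Big]=\mu\rho^j(\beta-o(1))\ge\Big(\frac{\rho^2\beta}\alpha-o(1)\Big)s.$$

Substituting in (16) and (15) proves the lemma. □
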